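# A short proof of Wilks' theorem for local linear empirical likelihood

Claude

*Autonomous unpublished manuscript*

## Summary

Chen & Qin (2000) showed that, under smoothness, moment and bandwidth conditions, the empirical likelihood ratio built on the local linear smoother at a fixed point has a chi-squared limit if $nh^5\to0$. They also showed that this undersmoothing is necessary when the regression function has nonzero second derivative at the point. We obtain both statements, in the interior and at the boundary, from an elementary two-sided inequality between the log ratio and a squared self-normalised sum. The proof never locates the optimal weights or the Lagrange multiplier, and it needs no convex hull argument. One of the original bandwidth conditions turns out to be superfluous.

*Some key words*: Boundary point; Empirical likelihood; Local linear smoother; Self-normalised sum; Undersmoothing; Wilks' theorem.

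## 1. Introduction

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ with $X\geq0$, and write $m(x)=E(Y\mid X=x)$ and $\varepsilon_i=Y_i-m(X_i)$. Chen & Qin (2000) combined local linear weights with the empirical likelihood of Owen (1988, 1990) to obtain confidence intervals for $m(x)$. Their Theorem 1 determines when these intervals can be calibrated by the $\chi_1^2$ distribution.

Their proof follows Owen (1990). It bounds the implicitly defined Lagrange multiplier, expands it, and substitutes the expansion into an expansion of the log ratio. A recent scalar version of this argument, which includes the check that zero lies in the convex hull of the data, is Lemma C.1 of arXiv:2612.25835. Hjort, McKeague & Van Keilegom (2009) assume the convex hull condition and compare the maximum of the dual criterion with that of a quadratic approximation. Duchi, Glynn & Namkoong (2021) and Namkoong (2026) analyse the weights directly, for general divergences, and the latter starts from least squares weights.

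In this paper the asymptotic analysis of the optimisation problem is replaced by two substitutions, valid for any finite set of numbers. They give

$$
\frac{T^2}{1+\rho|T|}\leq l\leq\frac{T^2}{1-\rho|T|},
$$

where $l$ is the log ratio statistic, $T$ is the self-normalised sum and $\rho$ is the largest absolute term of that sum. The upper bound requires $\rho|T|<1$. The lower bound has no such restriction, so it also handles bandwidths for which the bias dominates. What remains is to find the limits of $T$ and $\rho$, and for this the only limit theorem we quote is Lyapunov's.

The ingredients of the inequality have antecedents. The weights used for the upper bound are those of Euclidean likelihood (Owen, 1991). The lower bound is an uncentred variant of a bound of Gupta, Sethi & Agrawal (2026, § 2), who derive theirs from the dual representation and the same logarithmic inequality, (2) below. Bounds of this shape are also familiar for self-concordant functions (Nesterov, 2004, § 4.1), which Owen (2013) used for computing empirical likelihood. Our contribution is to draw matching bounds from one explicit vector and to use them for a complete proof of the theorem.

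The inequality and the theorem are proved in § 2, and the conditions and the boundary region are discussed in § 3. The Edgeworth expansion in § 3 of Chen & Qin (2000) is a separate result, requiring further assumptions, and is not considered here.

## 2. Empirical likelihood and its limiting distribution

Fix $x\in[0,\infty)$. Denote the density of $X$ by $f$, the conditional variance function by $V(t)=E(\varepsilon_1^2\mid X_1=t)$, the kernel by $K$ and the bandwidth by $h=h_n$. Our conditions are as follows, with continuity and derivatives understood to be one-sided at $0$:

(i) $K$ is a bounded, symmetric probability density that vanishes outside $[-1,1]$;

(ii) $h\to0$ and $nh\to\infty$, and, for some $s\geq4$, $E|Y|^s<\infty$ and $n^{s-2}h^s\to\infty$;

(iii) $f$ and $V$ are positive and continuous at $x$, and $m$ is twice continuously differentiable near $x$.

They are implied by conditions (i)–(iii) of Chen & Qin (2000).

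With $u_i=(x-X_i)/h$, the local linear weights are

$$
W_i=K(u_i)(s_{n,2}-u_is_{n,1}),\qquad s_{n,j}=(nh)^{-1}\sum_{i=1}^n u_i^jK(u_i).
$$

The log empirical likelihood ratio at $\theta$ is

$$
l(\theta)=-2\log\sup\Big\{\prod np_i:\ p_i\geq0,\ \sum p_i=1,\ \sum p_iW_i(Y_i-\theta)=0\Big\},
$$

where the supremum of the empty set is $0$ and $-\log 0=\infty$. We first bound a general quantity of this form.

**Lemma 1.** *Let $z_1,\ldots,z_n$ be real numbers, not all zero, and let $l=-2\log\sup\prod np_i$, the supremum being over probability vectors with $\sum p_iz_i=0$. Put*

$$
T=\frac{\sum z_i}{(\sum z_i^2)^{1/2}},\qquad \rho=\frac{\max|z_i|}{(\sum z_i^2)^{1/2}},\qquad a=\rho|T|.
$$

*Then $l\geq T^2/(1+a)$. If $a<1$, then also $l\leq T^2/(1-a)$.*

*Proof.* The numbers $b_i=z_i\sum_j z_j/\sum_j z_j^2$ satisfy

$$
\sum b_i=\sum b_i^2=T^2,\qquad \max|b_i|=a,\qquad \sum(1-b_i)z_i=0. \tag{1}
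$$

Also, whenever $0<\gamma\leq\min(1,1+t)$,

$$
\log(1+t)=t-\int_0^t\frac{v}{1+v}\,dv\geq t-\frac{t^2}{2\gamma}. \tag{2}
$$

For the lower bound take $t_i=b_i/(1+a)$, so that $1+t_i\geq1/(1+a)$. Every admissible $p$ has $\sum p_i(1+t_i)=1$, and so $\prod np_i(1+t_i)\leq1$ by the arithmetic–geometric mean inequality. Hence, by (1) and (2),

$$
l\geq2\sum\log(1+t_i)\geq2\sum t_i-(1+a)\sum t_i^2=\frac{T^2}{1+a}.
$$

If $a<1$, the numbers $1-b_i$ are at least $1-a>0$, and (1) shows that $p_i=(1-b_i)/(n-T^2)$ is admissible. Hence, by (1), (2) and $\log(1-y)\leq-y$,

$$
l\leq2n\log(1-T^2/n)-2\sum\log(1-b_i)\leq-2T^2+2\sum b_i+\frac{\sum b_i^2}{1-a}=\frac{T^2}{1-a}.\qquad\square
$$

Let $D=[-1,1]$ if $x>0$ and $D=[-1,0]$ if $x=0$, and define

$$
\alpha_j=\int_Du^jK(u)\,du,\qquad w(u)=f(x)K(u)(\alpha_2-\alpha_1u),
$$

$$
\sigma^2=f(x)V(x)\int_Dw^2,\qquad \beta=\frac{f^2(x)\,m''(x)\,(\alpha_2^2-\alpha_1\alpha_3)}{2\sigma}.
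$$

Since $\int_DK\geq\frac12$, we have $\alpha_2>0$. Thus $\alpha_2-\alpha_1u$ has at most one zero, and $\sigma>0$. If $x>0$, then $\alpha_1=0$ by symmetry. If $x=0$, then $\alpha_2^2<\alpha_1\alpha_3$ by the Cauchy–Schwarz inequality, which is strict because $|u|^{1/2}$ and $|u|^{3/2}$ are not proportional on any set of positive measure. In both cases, therefore, $m''(x)\neq0$ implies $\beta\neq0$.

**Theorem 1.** *Fix $x\in[0,\infty)$ and assume conditions* (i)–(iii). *If $nh^5\to0$, then $l\{m(x)\}\to\chi_1^2$ in distribution. Conversely, if this convergence holds and $m''(x)\neq0$, then $nh^5\to0$.*

*Proof.* We apply Lemma 1 to $z_i=(nh)^{-1/2}W_i\{Y_i-m(x)\}$, for which $l=l\{m(x)\}$. Let $I_i$ be the indicator of $|u_i|\leq1$. Then

$$
z_i=W_ie_i+d_i,\qquad e_i=(nh)^{-1/2}I_i\varepsilon_i,\qquad d_i=(nh)^{-1/2}W_i\{m(X_i)-m(x)\}.
$$

*Step 1: Local averages.* Let $g$ be bounded, measurable and zero outside $[-1,1]$. The substitution $t=x-hu$ and the continuity of $f$ and $V$ at $x$ give

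$$
h^{-1}E\{g(u_1)\}\to f(x)\int_Dg,\qquad nE\{g(u_1)e_1^2\}\to f(x)V(x)\int_Dg. \tag{3}
$$

In particular $nE(e_1^2)$ is bounded. Jensen's inequality gives $E|\varepsilon_1|^s<\infty$, so (ii) yields $nE|e_1|^s\leq(n^{s-2}h^s)^{-1/2}E|\varepsilon_1|^s\to0$. Since $e_1^4\leq\delta^2e_1^2+\delta^{4-s}|e_1|^s$ for every $\delta>0$, it follows that

$$
nE(e_1^4)\to0. \tag{4}
$$

Consequently, in probability,

$$
(nh)^{-1}\sum g(u_i)\to f(x)\int_Dg,\qquad \sum g(u_i)e_i^2\to f(x)V(x)\int_Dg,\qquad \max|e_i|\to0. \tag{5}
$$

Indeed, the first two quantities have the means in (3) and variances $O\{(nh)^{-1}\}$ and $O\{nE(e_1^4)\}$, while $E(\max e_i^4)\leq nE(e_1^4)$. The first limit gives $s_{n,j}\to f(x)\alpha_j$ in probability, so that

$$
W_i=w(u_i)+o_p(1)K(u_i)+o_p(1)u_iK(u_i). \tag{6}
$$

Here and below, the $o_p$ and $O_p$ factors do not depend on $i$.

*Step 2: The limits of $\rho$ and $T$.* By (6), and because $m$ is Lipschitz near $x$,

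$$
|z_i-w(u_i)e_i|\leq o_p(1)|e_i|+O_p(h)(nh)^{-1/2}I_i.
$$

Hence $\sum\{z_i-w(u_i)e_i\}^2=o_p(1)$ by (5). The triangle inequality and (5) with $g=w^2$ now give, in probability,

$$
\sum z_i^2\to\sigma^2,\qquad \max|z_i|\to0,\qquad \rho\to0. \tag{7}
$$

In particular, the event that all $z_i$ vanish has probability tending to zero and can be ignored.

Each sum $\sum g(u_i)e_i$ has independent terms with mean zero, and is $O_p(1)$ by (3). Thus (6) gives $\sum W_ie_i=\sum w(u_i)e_i+o_p(1)$. Lyapunov's theorem states that a sum of independent centred variables converges in distribution to $N(0,\sigma^2)$ if the sum of the variances tends to $\sigma^2>0$ and the sum of the fourth moments tends to zero (Billingsley, 1995, Theorem 27.3). By (3) and (4), therefore,

$$
\sum W_ie_i\to N(0,\sigma^2) \tag{8}
$$

in distribution.

For the bias, the definition of $W_i$ and (5) give

$$
\sum W_iu_i=0,\qquad \sum W_iu_i^2=nh(s_{n,2}^2-s_{n,1}s_{n,3}),\qquad \sum|W_i|=O_p(nh).
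$$

Moreover, $m(X_i)-m(x)=-hm'(x)u_i+\frac12h^2m''(x)u_i^2+o(h^2)$ uniformly over $|u_i|\leq1$. Therefore $\sum d_i=(nh^5)^{1/2}\{\sigma\beta+o_p(1)\}$. Together with (7) and (8), this shows that

$$
T=Z_n+(nh^5)^{1/2}\{\beta+o_p(1)\}, \tag{9}
$$

where $Z_n\to N(0,1)$ in distribution.

*Step 3: Conclusion.* Suppose that $nh^5\to\kappa<\infty$. By (7) and (9), $T=O_p(1)$ and $a=\rho|T|=o_p(1)$. Lemma 1 then gives

$$
l\{m(x)\}=T^2+o_p(1)\to(Z+\beta\kappa^{1/2})^2 \tag{10}
$$

in distribution, where $Z\sim N(0,1)$. The case $\kappa=0$ is the first assertion.

Now let $m''(x)\neq0$, so that $\beta\neq0$, and suppose that $nh^5$ does not tend to zero. Pass to a subsequence along which $nh^5\to\kappa\in(0,\infty]$. If $\kappa<\infty$, the limit in (10) has mean $1+\beta^2\kappa>1$ and so is not $\chi_1^2$. If $\kappa=\infty$, then $|T|\to\infty$ in probability by (9). Since $\rho\leq1$, Lemma 1 gives $l\{m(x)\}\geq T^2/(1+|T|)\to\infty$ in probability. In neither case can $l\{m(x)\}$ converge to $\chi_1^2$. $\square$

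Thus, under (i)–(iii) and $nh^5\to0$, the set $\{\theta:l(\theta)\leq c_\alpha\}$ covers $m(x)$ with probability tending to $\alpha$, where $c_\alpha$ is the $\alpha$-quantile of $\chi_1^2$.

## 3. Conditions and the boundary region

*Remark 1.* Chen & Qin (2000) also assume that $nh^{2s}\to0$. This makes $h^2\max|Y_i|$ negligible, and so allows the log ratio to be expanded even when the bias dominates. We do not need it, because in that regime Step 3 uses only the unrestricted lower bound. The two derivatives that they assume for $f$ and $V$ are not needed either.

*Remark 2.* Feasibility of the constraint requires no separate proof. On the event $a<1$, Lemma 1 exhibits strictly positive admissible weights, and this event has probability tending to one whenever $nh^5$ is bounded.

*Remark 3.* The argument also covers points that move with $n$, such as $x=ch$. Let $x=x_n\to x_0$, with (iii) holding at $x_0$, and suppose that $\min(1,x_n/h)\to c$. Take $D=[-1,c]$, and evaluate $f$, $V$ and $m''$ at $x_0$ in all constants and limits. The integrals leading to (3) are now over $[-1,\min(1,x_n/h)]$, so (3) persists. The Taylor expansion about $x_n$ persists because $m''$ is continuous, and $\sigma>0$ because $D$ contains $[-1,0]$. Hence (7), (9) and (10) are unchanged.

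Passing to subsequences, we see that $nh^5\to0$ is sufficient along every sequence $x_n\to x_0$. For a given limit $c$, it is necessary provided that $m''(x_0)(\alpha_2^2-\alpha_1\alpha_3)\neq0$. The second factor cannot be omitted for moving points. It is continuous in $c$, negative at $c=0$ and positive at $c=1$, so it vanishes at some $c^*\in(0,1)$. At $x=c^*h$ with $h=n^{-1/5}$, (10) gives a $\chi_1^2$ limit whatever the value of $m''(0)$.
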